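\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{False equilibria and the limits of variational Hamiltonian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Artymowicz's learning algorithm rejects a Hamiltonian when a lower bound on the entropy derivative shows that some few-body Lindbladian lowers the free energy. We ask what a better bound could achieve. For almost every nearest-neighbour Hamiltonian on a chain of $n\ge56$ qubits, at all but finitely many temperatures, we find a non-Gibbs state that has the Gibbs marginals on every $n/7$ qubits and whose free energy is not lowered, to first order, by any Lindbladian with jump operators of Pauli weight at most $n/16$. With these marginals and Lindbladians, no entropy bound valid for all states determines the temperature exactly. For each fixed weight we also construct models where this ambiguity, though unquantified, is independent of system size. One is a decorated Ising ferromagnet with a stable state of the wrong magnetization. Finally, on a long free-fermion ring at fixed temperature, with each jump confined to $\ell$ consecutive sites and marginals known on $\ell+2$, the best possible bound determines the temperature to precision $\exp(-\Theta(\ell\log\ell))$.
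\end{abstract}

\section{Introduction}
This work concerns the limits of learning a Hamiltonian through the free energy variational principle. The algorithm of Artymowicz \cite{Art} rules out a candidate Hamiltonian by exhibiting a few-body Lindbladian that lowers the free energy of the measured state. The energy derivative can be measured, and the entropy derivative is replaced by a lower bound computed from few-body correlations. The resulting constraint is the matrix energy--entropy balance (EEB) inequality \cite{FFS}. It singles out the true Hamiltonian when all jump operators are allowed \cite[Proposition 4]{Art}. For commuting local Hamiltonians of bounded degree, jump operators of constant weight already suffice \cite{AFFS}. In the noncommuting benchmark of \cite{Art}, however, the error reaches a plateau as the noise is removed. One might hope to remove such plateaux with a sharper entropy bound.

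Our main result is that, generically, no entropy bound makes the constraint exact until the jump operators or the measurements involve a constant fraction of the qubits (Theorem \ref{thm:generic}). This holds for almost every nearest-neighbour Hamiltonian at all but finitely many temperatures. It covers every bound that is valid for all states, whatever its computational cost. The obstruction is a \emph{false equilibrium}: a state other than the Gibbs state whose true free energy derivative is nonnegative for every allowed Lindbladian. The ones we construct reproduce the measured data exactly, and they stay stable when the temperature is changed slightly.

We then give two examples on arbitrarily large systems. For each fixed weight, a suitably decorated Ising model has false equilibria for a range of parameters that does not shrink with its size (Theorem \ref{thm:ising}). Below the critical temperature, one of them is magnetized against the applied field. For a free-fermion ring with each jump confined to a window of $\ell$ sites, we determine the optimal precision up to a constant in the exponent (Theorem \ref{thm:fermion}).

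These results also matter outside learning. The free energy is strictly convex, yet it has exact spurious minima with respect to few-body operations at positive temperature. In addition, under the hypotheses of Theorem \ref{thm:generic}, a Lindbladian with low-weight jumps can fix the Gibbs state only if every jump commutes with the Hamiltonian. So the tails of the exact Gibbs samplers of \cite{CKG} generically cannot be removed.

Section \ref{sec:bound} defines the best entropy bound. Section \ref{sec:generic} states the main theorem, Section \ref{sec:large} gives the examples, and Section \ref{sec:outlook} lists what remains open. Appendix \ref{sec:comparison} discusses earlier work. The proofs are in Appendices \ref{sec:proofs} and \ref{sec:fermion}.

\section{The best lower bound on dS}\label{sec:bound}
All Hilbert spaces are finite-dimensional. We write $a^*$ for the adjoint of $a$, and call a state \emph{faithful} if its density matrix is invertible. The temperature is absorbed into the Hamiltonian. Thus the Gibbs state of $h$ is $e^{-h}/\tr e^{-h}$, which minimizes $F_h(\sigma)=\tr(\sigma h)-S(\sigma)$.

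Fix a set $\cP$ of allowed jump operators. A \emph{$\cP$-Lindbladian} is a map
\begin{align}
L[\sigma]=-i[g,\sigma]+\sum_\alpha\Big(a_\alpha\sigma a_\alpha^*-\tfrac12\{a_\alpha^*a_\alpha,\sigma\}\Big),\qquad a_\alpha\in\cP, \label{eqn:L}
\end{align}
where $g$ is any selfadjoint operator. When $\cP$ is a linear space containing $1$, this includes all the $\cP$-supported Lindbladians of \cite{Art}. For faithful $\sigma$, the entropy derivative along $e^{tL}[\sigma]$ at $t=0$ is
\[
\dot S(\sigma,L)=-\tr(L[\sigma]\log\sigma).
\]

Fix also a real vector space $\cD$ of measured observables, with $1\in\cD$. Two states \emph{have the same data} if their expectations agree on $\cD$. An \emph{entropy bound} is a function $B(\sigma,L)$ that depends on $\sigma$ only through its data and satisfies $B(\sigma,L)\le\dot S(\sigma,L)$ for all faithful $\sigma$. Given the data of $\rho$, it \emph{rejects} $h$ if $\tr(L[\rho]h)<B(\rho,L)$ for some $\cP$-Lindbladian $L$.

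The bound $-\tr(\boldsymbol\Lambda\log\boldsymbol\Delta)$ of \cite[Theorem 1]{Art} is an example, once the two-point functions of $\cP$ are measured. It rejects every violation of the matrix EEB inequality. The largest entropy bound is
\[
B_*(\rho,L)=\inf\{\dot S(\sigma,L):\ \sigma\text{ is faithful and has the same data as }\rho\}.
\]
Hence the Hamiltonians that no entropy bound rejects form the convex set
\begin{align}
K(\rho)=\{h:\ \tr(L[\rho]h)\ge B_*(\rho,L)\text{ for every $\cP$-Lindbladian }L\}. \label{eqn:K}
\end{align}

Call a faithful state $\sigma$ \emph{stable for $h$} if its free energy derivative is never negative:
\begin{align}
\tr\big(L[\sigma](\log\sigma+h)\big)\ge0\quad\text{for every $\cP$-Lindbladian }L. \label{eqn:stable}
\end{align}
If a channel $\Phi$ has Kraus operators in $\cP$, then $\Phi-\mathrm{id}$ is a $\cP$-Lindbladian. By convexity, a stable state therefore also satisfies $F_h(\Phi[\sigma])\ge F_h(\sigma)$. Stable states give elements of $K(\rho)$ as follows.

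\begin{lemma}\label{lem:fool}
Let $\rho$ and $\sigma$ be faithful states with the same data, both commuting with $h$. Suppose $a^*[h,a]+[a^*,h]a\in\cD$ for all $a\in\cP$. Then $\tr(L[\sigma]h)=\tr(L[\rho]h)$ for every $\cP$-Lindbladian $L$. If $\sigma$ is stable for $h$, then $h\in K(\rho)$.
\end{lemma}

For comparison, commuting Hamiltonians have no false equilibria. This follows from the standard entropy production formula for Davies generators \cite{Spohn}.

\begin{prop}\label{prop:commuting}
Let $h$ be a sum of commuting terms on qubits. Suppose that, for each qubit, $\cP$ contains all operators on the set formed by that qubit and the supports of the terms touching it. Then only the Gibbs state is stable for $h$.
\end{prop}

\section{Generic Hamiltonians}\label{sec:generic}
An operator on $n$ qubits has \emph{weight at most $k$} if it is a linear combination of Pauli strings, each acting on at most $k$ qubits. Let $\cP_k$ be the space of these operators and $\cD_k$ its selfadjoint part. The qubits need not be adjacent, and a single element of $\cP_k$ may involve the whole system. So $\cP_k$ contains the space of $k$-local perturbations used in \cite{Art}. By an \emph{Ising chain} we mean a Hamiltonian
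\begin{align}
\sum_{i=1}^n(b_iZ_i+\gamma_iX_i)+\sum_{i=1}^{n-1}J_iZ_iZ_{i+1}. \label{eqn:ising}
\end{align}
Let $\mathcal V\subset\cD_2$ be any linear space containing all Ising chains. Examples are the nearest-neighbour Hamiltonians on a chain or on a rectangular grid.

\begin{theorem}\label{thm:generic}
Let $n\ge56$ and $\cP=\cP_{n/16}$. Let $\cD\supset\cD_{n/8+1}$ have dimension at most $2^{7n/8}$, for instance $\cD=\cD_{n/7}$. For Lebesgue-almost every $h\in\mathcal V$, the following holds for all but finitely many $\beta>0$.

Let $\rho$ be the Gibbs state of $\beta h$. There are $\delta>0$ and a faithful state $\sigma\ne\rho$, commuting with $h$ and having the same data as $\rho$, such that:
\begin{enumerate}[i)]
\item If $|\beta'-\beta|\le\delta$, then $\sigma$ is stable for $\beta'h$, and $\beta'h\in K(\rho)$.
\item If a $\cP$-Lindbladian $L$ has a jump operator that does not commute with $h$, then $\dot S(\sigma,L)<\dot S(\rho,L)$ and $L[\rho]\ne0$.
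\end{enumerate}
\end{theorem}

By part i), every entropy bound accepts an interval of temperatures. By part ii), no entropy bound is tight at $\rho$ for a Lindbladian with a nonconserved jump. For $n=100$, the theorem allows jumps of weight $6$ and all $14$-qubit marginals.

Weight $n$ gives exact recovery \cite[Proposition 4]{Art}. So the weight needed for an exact constraint is generically $\Theta(n)$, both for the bound of \cite{Art} and for the best possible one. This is a limitation of the variational method. The data do determine $\beta h$, and the theorem says nothing against estimators that use the promise that $\rho$ is a local Gibbs state.

Let us outline the proof. By convex duality, $\sigma$ exists unless some Lindbladian changes the logarithms of the energy-level populations at rates given by a measured observable. Such a relation is a linear system for the $2^n$ Boltzmann weights, and its coefficients depend on far fewer than $2^n$ parameters. Because the weights are positive, its matrix is similar to a Markov generator. Together with the low weight of the jumps, this forces the rank to exceed the number of parameters. The Boltzmann weights would then satisfy a polynomial equation, which for generic $h$ happens at only finitely many temperatures.

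\section{Large systems}\label{sec:large}
The number $\delta$ in Theorem \ref{thm:generic} may depend on $n$. In the next two examples it does not.

\subsubsection*{A decorated Ising model}
Let $h^\circ$ be an Ising chain with no transverse field on its last qubit, which we call its \emph{head}. Let $G$ be a finite graph of degree at most $4$. Place a copy of the chain at each vertex $u$, and write $Z_u$ for the Pauli $Z$ on its head. Define
\[
h_b=\sum_u h^\circ_u-\sum_{\{u,u'\}\in E(G)}Z_uZ_{u'}-b\sum_uZ_u .
\]

\begin{theorem}\label{thm:ising}
Fix $k\ge1$ and $\beta>0$, and take $\cP=\cP_k$ and $\cD=\cD_{2k+1}$. There are $\delta>0$ and a chain $h^\circ$ on $16(k+3)$ qubits, with coefficients in $[-1,1]$, such that the following holds for every $G$ and every $|b|\le\delta$. Let $\rho_b$ be the Gibbs state of $\beta h_b$.
\begin{enumerate}[i)]
\item In $\rho_b$, the heads follow the classical Ising distribution on $G$ with inverse temperature $\beta$ and field $b$.
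\item There is a faithful state $\sigma_b$ with the same data as $\rho_b$ that is stable for $\beta'h_{b'}$ whenever $|b'|\le\delta$ and $|\beta'-\beta|\le\delta$. All these Hamiltonians lie in $K(\rho_b)$.
\end{enumerate}
\end{theorem}

If $G$ has no edges, laying the copies end to end gives arbitrarily long nearest-neighbour chains with a fixed uncertainty in temperature.

Now let $G$ be a square box in $\Z^2$, with $\beta$ above the critical inverse temperature of the Ising model. Let $\mu_G$ be the mean head magnetization of $\rho_\delta$. As the box grows, $\liminf\mu_G$ is at least the spontaneous magnetization, which is positive \cite[Chapter 3]{FV}. The state $\sigma_\delta$ has magnetization $\mu_G$, yet it is stable for $\beta h_{-\delta}$, whose Gibbs state has magnetization $-\mu_G$. So no entropy bound rejects this Hamiltonian, although it predicts the wrong sign for a measured order parameter. Without the attached chains, Proposition \ref{prop:commuting} would exclude every false equilibrium once $k\ge5$.

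\subsubsection*{A free-fermion ring}
Consider fermions on a ring of $n$ sites, with
\[
h=\frac12\sum_x(c_x^*c_{x+1}+c_{x+1}^*c_x).
\]
For an interval $I$, let $\mathcal A_I$ be the algebra generated by $c_x,c_x^*$ with $x\in I$. Let $\cP$ be the \emph{union} of the $\mathcal A_I$ with $|I|=\ell$. Thus each jump lies in one window, where it is arbitrary, and a Lindbladian may use all windows. Let $\cD$ be spanned by the selfadjoint elements of the $\mathcal A_I$ with $|I|=\ell+2$.

\begin{theorem}\label{thm:fermion}
Fix $\beta>0$ and let $\rho$ be the Gibbs state of $\beta h$. For $\ell\ge\ell_0(\beta)$ and $n\ge n_0(\beta,\ell)$:
\begin{enumerate}[i)]
\item If $|\beta'-\beta|\le\ell^{-7\ell}$, then $\beta'h\in K(\rho)$.
\item If $|\beta'-\beta|\ge\ell^{-\ell/2}$, then $\beta'h\notin K(\rho)$.
\end{enumerate}
\end{theorem}

With the best entropy bound, windows of length $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ are therefore necessary and sufficient to certify $\beta$ to precision $\epsilon$ in this model.

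\section{Outlook}\label{sec:outlook}
We close with the limitations of these results. Theorems \ref{thm:generic} and \ref{thm:ising} give no estimate of $\delta$, so they do not predict the height of the plateaux seen in \cite{Art}. Theorem \ref{thm:fermion} gives a rate, but it does not allow jumps that are sums over many windows. An explicit lower bound on $\delta$ for $\cP_k$ on a qubit chain remains open. Also, Theorem \ref{thm:generic} needs a spectrum without rational resonances, which excludes symmetric models such as the XXZ chain. Finally, we have not optimized the fraction $1/16$, and we do not know the weight at which false equilibria disappear.

\appendix
\section{Comparison to other work}\label{sec:comparison}

\subsubsection*{Learning algorithms}
Artymowicz, Fawzi, Fawzi and Scalet \cite{AFFS} prove that the matrix EEB hierarchy is exact at a constant level for commuting local Hamiltonians of bounded degree. Theorem \ref{thm:generic} shows that this does not extend to generic Hamiltonians, even with another entropy bound. The algorithms of \cite{BLMT,CAN} learn to a prescribed accuracy from the KMS condition, and our results do not restrict them.

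\subsubsection*{Local stability and passivity}
Araki and Sewell \cite{AS} relate equilibrium to stability under all changes of the state in arbitrary finite regions. Condition (\ref{eqn:stable}) is weaker, since the change must be produced by the allowed jumps.

The closest precedent is strong local passivity \cite{FFH,Alh}. If the ground state is sufficiently entangled, then below a threshold temperature no channel on a given subsystem lowers the energy. Such a Gibbs state is also stable, for jumps in that subsystem, at all lower temperatures. Theorem \ref{thm:generic} has no temperature threshold, gives both signs of $\beta'-\beta$, and treats all low-weight jumps together.

Local minima of the energy are studied in \cite{CHPZ}. Approximate local minima of the free energy are studied in \cite{BCV}, and learning from them in \cite{WYC}. Approximate minima already occur in classical bounded-degree models, where Proposition \ref{prop:commuting} excludes exact ones.

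\subsubsection*{Local thermalization}
Tupkary et al.\ \cite{TDKP} use a semidefinite program for the energy-level populations to search numerically for thermalizing dissipators on a subsystem. The recent work \cite{Local} proves that dissipation confined to a proper subsystem generically cannot stabilize the global Gibbs state. Our statement $L[\rho]\neq0$ allows jumps distributed over the entire system and an arbitrary Hamiltonian part. Matching the data of $\rho$ requires the stronger statement proved in Appendix \ref{sec:proofs}.

\subsubsection*{Techniques}
Jia and Wolf \cite{JW} bound the exact circuit complexity of a Gibbs state by comparing a parameter count with the number of rationally independent energies. We use the same idea. The additional step here is the rank estimate, needed because our parameters do not determine the state. Lemmas \ref{lem:rank} and \ref{lem:nonres} below are auxiliary. A bound of the first type appears in \cite{MO}, and results on generic spectra related to the second appear in \cite{KLW,Basso}.

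\section{Proofs}\label{sec:proofs}
Call $h$, with eigenvalues $E_1,\dots,E_N$, \emph{nonresonant} if no nonzero $m\in\Z^N$ satisfies both $\sum_jm_j=0$ and $\sum_jm_jE_j=0$. Such an $h$ has simple spectrum. We write $a_{ij}$ for matrix elements in its eigenbasis. Theorems \ref{thm:generic} and \ref{thm:ising} rest on the following statement.

\begin{prop}\label{prop:core}
Let $h$ be nonresonant. Let $\cP$ be a complex vector space of dimension $r$, and let $\dim\cD=d$. Suppose every nonzero $[h,a]$ with $a\in\cP$ has rank greater than $2(r^2+d)$. Then for all but finitely many $\beta$, the Gibbs state $\rho=\diag(p)$ of $\beta h$ has these properties:
\begin{enumerate}[i)]
\item If a $\cP$-Lindbladian satisfies $L[\rho]=0$, all its jump operators commute with $h$.
\item There are $\eta>0$ and a faithful state $\diag(q)$ with the same data as $\rho$ such that, with $v_j=\log(q_j/p_j)$,
\begin{align}
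\sum_{i,j}q_j|a_{ij}|^2(v_i-v_j)\ \ge\ \eta\sum_{i\ne j}q_j|a_{ij}|^2\qquad\text{for all }a\in\cP. \label{eqn:core}
\end{align}
\end{enumerate}
\end{prop}

Two lemmas supply its hypotheses.

\begin{lemma}\label{lem:rank}
A nonzero operator of weight at most $k$ on $n$ qubits has rank at least $2^{n-k}$.
\end{lemma}

\begin{lemma}\label{lem:nonres}
For every $n\ge2$ there is a nonresonant Ising chain with $\gamma_n=0$. Almost every $h\in\mathcal V$ is nonresonant.
\end{lemma}

We will repeatedly use the following identity, which is immediate from (\ref{eqn:L}). If $\sigma=\diag(q)$ and $V=\diag(v)$ in a common basis, then
\begin{align}
\tr(L[\sigma]V)=\sum_\alpha\sum_{i,j}q_j|(a_\alpha)_{ij}|^2(v_i-v_j). \label{eqn:diag}
\end{align}

\subsubsection*{Proof of Lemma \ref{lem:fool}}
The term containing $g$ contributes nothing to either energy derivative, since both states commute with $h$. A jump $a$ contributes the expectation of $\frac12(a^*[h,a]+[a^*,h]a)$, which is the same in both states. If $\sigma$ is stable, then
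\[
B_*(\rho,L)\le\dot S(\sigma,L)\le\tr(L[\sigma]h)=\tr(L[\rho]h),
\]
so $h\in K(\rho)$. \qed

\subsubsection*{Proof of Proposition \ref{prop:commuting}}
Take an operator on one qubit, and decompose it using the spectral projections of the sum of the terms touching that qubit. Each component $a$ satisfies $a,a^*\in\cP$ and $[h,a]=\omega a$ for some real $\omega$. Let $L$ have jumps $a$ and $e^{\omega/2}a^*$. In an eigenbasis of $\sigma=\diag(q)$,
\[
\tr\big(L[\sigma](\log\sigma+h)\big)=\sum_{i,j}|a_{ij}|^2\,(q_j-e^\omega q_i)\log\frac{e^\omega q_i}{q_j}.
\]
Every summand is nonpositive. Stability forces all of them to vanish, which means $[\log\sigma+h,a]=0$. Hence $\log\sigma+h$ commutes with every single-qubit operator and is a scalar. \qed

\subsubsection*{Proof of Proposition \ref{prop:core}}
We may assume some $a\in\cP$ does not commute with $h$, since otherwise $q=p$ works. To a family of jumps associate the matrix $W$ with
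\[
W_{ii}=0,\qquad W_{ij}=\sum_\alpha|(a_\alpha)_{ij}|^2\quad(i\ne j).
\]
It vanishes exactly when all the jumps commute with $h$. Let $\mathcal C$ be the set of these matrices with $\sum_{i,j}W_{ij}=1$.

Choose a Hilbert--Schmidt orthonormal basis $e_1,\dots,e_{r'}$ for the off-diagonal parts of the elements of $\cP$, so $r'\le r$. The matrices above are exactly
\[
W_{ij}=\sum_{\mu,\nu}\Lambda_{\mu\nu}(e_\mu)_{ij}\overline{(e_\nu)_{ij}},\qquad\Lambda\succeq0,
\]
and $\sum_{i,j}W_{ij}=\tr\Lambda$. Thus $\mathcal C$ is compact, convex and semialgebraic, of dimension at most $r^2$.

Let $\cD'\subset\R^N$ be the space of diagonals of elements of $\cD$. For $p\in\R^N_{>0}$, define a linear map $T_p$ by
\[
(T_pW)_i=\sum_jW_{ij}\frac{p_j}{p_i}-\sum_jW_{ji}.
\]
This is the $i$th diagonal entry of $L[\diag(p)]$, divided by $p_i$. Call $p$ \emph{exceptional} if $T_pW=w$ for some $W\in\mathcal C$ and $w\in\cD'$.

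\emph{Step 1: for fixed $(W,w)$, the solutions $p$ have dimension less than $N-r^2-d$.}
The equation $T_pW=w$ says $Ap=0$, where
\[
A=W-\diag\Big(w_i+\sum_jW_{ji}\Big)
\]
does not depend on $p$. Suppose there is a positive solution $p$. Then $M=\diag(p)^{-1}A\diag(p)$ has nonnegative off-diagonal entries and zero row sums. It therefore generates a Markov chain on $N$ states, and $\dim\ker A=\dim\ker M$ is the number of closed communicating classes of this chain.

Let $t$ be the number of nonzero rows of $W$. Exactly $N-t$ states are absorbing, and every other closed class has at least two states. So $\dim\ker A\le N-t/2$.

Some jump $a$ contributing to $W$ has $[h,a]\ne0$. Since $[h,a]_{ij}=(E_i-E_j)a_{ij}$, each zero row of $W$ is a zero row of $[h,a]$. The rank hypothesis gives $t>2(r^2+d)$, which proves the claim.

\emph{Step 2: only finitely many $\beta$ give an exceptional $p$.}
We use three standard facts about semialgebraic sets \cite{BCR}. Projections are semialgebraic and do not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fibre. A semialgebraic subset of $\R^N$ of dimension less than $N$ lies in the zero set of a nonzero polynomial.

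The pairs $(W,w)$ form a set of dimension at most $r^2+d$. By Step 1, the triples $(W,w,p)$ with $T_pW=w$ form a set of dimension less than $N$. Hence a nonzero polynomial $f$ vanishes on all exceptional $p$. The exceptional set is invariant under positive scaling, so we may take $f=\sum_\mu f_\mu p^\mu$ homogeneous. Then
\[
f(e^{-\beta E_1},\dots,e^{-\beta E_N})=\sum_\mu f_\mu e^{-\beta\,\mu\cdot E}.
\]
The multi-indices $\mu$ have equal total degree, so the numbers $\mu\cdot E$ are distinct by nonresonance. A nonzero finite sum of distinct real exponentials has finitely many real zeros.

From now on, let $p$ be the Gibbs weights at any other $\beta$. If $L[\rho]=0$ then $T_pW=0\in\cD'$, so $W=0$. This proves i).

\emph{Step 3: construction of $q$.}
The compact convex set $T_p\mathcal C$ is disjoint from the subspace $\cD'$. So there is $\xi\in\R^N$, orthogonal to $\cD'$, with $\xi\cdot T_pW\ge1$ for all $W\in\mathcal C$. Put $q=p+\epsilon\xi$. For small $\epsilon>0$ this is a positive probability vector, because $1\in\cD$, and it has the same data as $p$. Since $v_j=\epsilon\xi_j/p_j+O(\epsilon^2)$, we have, uniformly on $\mathcal C$,
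\[
\sum_{i,j}W_{ij}q_j(v_i-v_j)=\epsilon\,\xi\cdot T_pW+O(\epsilon^2).
\]
For small $\epsilon$ this is at least $\epsilon/2\ge(\epsilon/2)\sum_{i,j}W_{ij}q_j$. By homogeneity, (\ref{eqn:core}) holds with $\eta=\epsilon/2$. \qed

\subsubsection*{Proof of Lemma \ref{lem:rank}}
Write $a=\sum_\mu a_\mu$ with $\mu\in\{0,\pm1\}^n$, where $a_\mu$ keeps the matrix elements $\langle s'|a|s\rangle$ between bit strings with $s'-s=\mu$. Each $a_\mu$ has weight at most $k$, as one sees by expanding in $1$, $Z$ and the raising and lowering operators.

Choose $\lambda\in\R^n$ so that the numbers $\lambda\cdot\mu$ are distinct. Conjugation by $\diag(e^{\tau\lambda\cdot s})$ preserves rank and multiplies $a_\mu$ by $e^{\tau\lambda\cdot\mu}$. After rescaling, the conjugates converge to a single nonzero $a_\mu$ as $\tau\to\infty$. So the rank of $a$ is at least that of $a_\mu$.

Let $\mu$ have $j$ nonzero entries. Then $a_\mu$ is a product of $j$ raising or lowering operators with a diagonal operator on the other $n-j$ qubits. The latter is a nonzero multilinear polynomial in the bits, of degree at most $k-j$. Pick a monomial of top degree. For each assignment of the bits outside this monomial, the polynomial is still nonzero. It therefore has at least $2^{(n-j)-(k-j)}$ nonzero values, and their number is the rank of $a_\mu$. \qed

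\subsubsection*{Proof of Lemma \ref{lem:nonres}}
First, let $H$ be an Ising chain on $n$ qubits with all $\gamma_i,J_i\ne0$. We claim that $H$ and $Z_n$ generate the full matrix algebra. Indeed, $H-Z_nHZ_n=2\gamma_nX_n$, so the algebra contains all operators on qubit $n$. It is therefore closed under partial trace over that qubit. The partial traces of $H$ and $Z_nH$ give the chain on $n-1$ qubits and $J_{n-1}Z_{n-1}+b_n$. The claim follows by induction.

Next we construct such chains $H_n$ with the following property. Let $E_j(y)$ be the eigenvalues of $H_n+yZ_n$, labelled so as to be analytic in $y\in\R$ (Rellich's theorem).
\begin{quote}
$(\ast)$ If $m\in\Z^{2^n}$ and $\sum_jm_jE_j(y)$ is independent of $y$, then all $m_j$ are equal.
\end{quote}
The chain $H_1=X_1$ works, since the eigenvalues are $\pm\sqrt{1+y^2}$. Given $H_n$, consider the Ising chain on $n+1$ qubits
\begin{align}
(H_n+yZ_n)\otimes|{\uparrow}\rangle\langle{\uparrow}|+(H_n+zZ_n)\otimes|{\downarrow}\rangle\langle{\downarrow}|+xZ_{n+1}+\gamma X_{n+1}. \label{eqn:step}
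\end{align}
By $(\ast)$, no difference $E_j-E_{j'}$ with $j\neq j'$ is constant. So we can fix $y\ne z$ such that the numbers $E_j(y)-E_l(z)$ are distinct for distinct pairs $(j,l)$. Let $\phi_j$ and $\psi_l$ be the normalized eigenvectors of $H_n+yZ_n$ and $H_n+zZ_n$.

For $x$ in an interval of large values and $\gamma$ small, the eigenvalues $E_{j\uparrow},E_{l\downarrow}$ of (\ref{eqn:step}) are simple and analytic in $(x,\gamma)$. For an integer vector $m$, put $R_m=\sum_jm_{j\uparrow}E_{j\uparrow}+\sum_lm_{l\downarrow}E_{l\downarrow}$. By second-order perturbation theory, the coefficient of $\gamma^2$ in $R_m$ is
\[
\sum_{j,l}\frac{(m_{j\uparrow}-m_{l\downarrow})\,|\langle\phi_j|\psi_l\rangle|^2}{2x+E_j(y)-E_l(z)} .
\]
Suppose this is independent of $x$. The poles are distinct, so every numerator vanishes, and hence
\[
\sum_jm_{j\uparrow}|\phi_j\rangle\langle\phi_j|=\sum_lm_{l\downarrow}|\psi_l\rangle\langle\psi_l|.
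\]
This operator commutes with $H_n$ and $Z_n$. It is therefore a scalar, and all entries of $m$ are equal.

So for each nonconstant $m$, the analytic function $\partial_xR_m$ is not identically zero. It can vanish for all $x$ only at isolated values of $\gamma$. Choose a small $\gamma\ne0$ that avoids these values for all of the countably many $m$. Then (\ref{eqn:step}) with $x=0$ is the required $H_{n+1}$.

Now set $\gamma=0$ in (\ref{eqn:step}) and let $x,y,z$ vary. The eigenvalues are $E_j(y)+x$ and $E_l(z)-x$. Suppose $R_m$ vanishes identically. By $(\ast)$, the $m_{j\uparrow}$ are all equal, and so are the $m_{l\downarrow}$. The coefficient of $x$ shows that the two values agree. If the entries of $m$ also sum to zero, then $m=0$. By analyticity, almost every $(x,y,z)$ gives a nonresonant chain, with no transverse field on its last qubit.

Finally, for nonzero $m$ with zero sum, consider $\prod_\pi\sum_jm_{\pi(j)}E_j$, where $\pi$ runs over all permutations. This is symmetric in the eigenvalues, so it is a polynomial on $\mathcal V$. It is nonzero at the chain just constructed. The resonant Hamiltonians thus lie in a countable union of null sets. \qed

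\subsubsection*{Proof of Theorem \ref{thm:generic}}
For $\kappa\le3/4$, the usual estimate for Hamming balls gives
\[
\dim\cP_{\kappa n}=\sum_{j\le\kappa n}\binom nj3^j\le2^{n(\mathsf H(\kappa)+\kappa\log_23)},
\]
where $\mathsf H$ is the binary entropy. The exponent is less than $0.437n$ for $\kappa=1/16$ and less than $0.82n$ for $\kappa=1/7$. So $r^2\le2^{7n/8}$. Also $\cD_{n/7}$ is an admissible choice of $\cD$, since $n/8+1\le n/7$ for $n\ge56$.

For $a\in\cP$, the commutator $[h,a]$ has weight at most $n/16+1$. By Lemma \ref{lem:rank}, if it is nonzero then its rank is at least
\[
2^{15n/16-1}>2^{7n/8+2}\ge2(r^2+d).
\]
By Lemma \ref{lem:nonres}, Proposition \ref{prop:core} applies to almost every $h$. Take $\sigma=\diag(q)$ from that proposition, and put $V=\log\sigma-\log\rho$. For a $\cP$-Lindbladian $L$, let $\varphi=\sum_\alpha\sum_{i\ne j}q_j|(a_\alpha)_{ij}|^2$ be the total rate of transitions between energy levels. By (\ref{eqn:core}) and (\ref{eqn:diag}),
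\[
\tr(L[\sigma]V)\ge\eta\varphi,\qquad|\tr(L[\sigma]h)|\le2\|h\|\varphi .
\]
Up to a scalar, $\log\sigma+\beta'h$ equals $V+(\beta'-\beta)h$. So $\sigma$ is stable for $\beta'h$ whenever $|\beta'-\beta|\le\delta:=\eta/(2\|h\|)$. Since $a^*[h,a]$ has weight at most $n/8+1$, Lemma \ref{lem:fool} completes part i).

The same lemma gives
\[
\dot S(\sigma,L)=\beta\tr(L[\rho]h)-\tr(L[\sigma]V)\le\dot S(\rho,L)-\eta\varphi .
\]
Here $\varphi>0$ if some jump does not commute with $h$. Such jumps exist in $\cP$, so $\sigma\ne\rho$. The assertion $L[\rho]\ne0$ is part i) of Proposition \ref{prop:core}. \qed

\subsubsection*{Proof of Theorem \ref{thm:ising}}
By Lemma \ref{lem:nonres}, there is a nonresonant Ising chain on $16(k+3)$ qubits that commutes with the operator $Z$ on its head. By the preceding dimension count, Proposition \ref{prop:core} applies to it with jumps $\cP_{k+1}$ and data $\cD_{2k+2}$. Rescale the chain so that its coefficients lie in $[-1,1]$ and the given $\beta$ is not among the excluded values. We obtain $p,q,v,\eta$ as in (\ref{eqn:core}).

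Each eigenvector $j$ has a head spin $s(j)=\pm1$. Since $Z$ is measured, $p$ and $q$ give the same distribution of $s$. If $w$ has weight at most $2k+1$, then $w(1\pm Z)$ has weight at most $2k+2$. So $w$ has the same expectation under the conditional distributions $p(\cdot|s)$ and $q(\cdot|s)$.

Define $h^\circ$ by changing the field on the head so that both values of $s$ have the same partition function. With no field, these partition functions differ by a factor of at most $e^{2\beta}$, so the new field lies in $[-1,1]$. The eigenvectors and the distributions $p(\cdot|s)$ are unchanged.

All $h_b$ are diagonal in the product basis $x=(x_u)$ of these eigenvectors. Write $s_u=s(x_u)$, and let $\pi_b$ be the classical Ising distribution. Then
\[
\rho_b(x)=\pi_b(s)\prod_up(x_u|s_u),
\]
which proves i). Define the diagonal state
\[
\sigma_b(x)=\pi_b(s)\prod_uq(x_u|s_u)=\rho_b(x)\exp\Big(\sum_uv_{x_u}\Big).
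\]
Given $s$, the expectation of a Pauli string factorizes over $u$. So $\sigma_b$ and $\rho_b$ agree on $\cD_{2k+1}$.

Let $a\in\cP_k$. Fix a vertex $u$ and two configurations $x',y'$ of the other chains. The block $\langle y'|a|x'\rangle$ is an operator of weight at most $k$ on chain $u$. Also $\sigma_b(x_u,x')=q_{x_u}f(s_u)^2$ for a positive function $f$ that depends on $x'$. Apply (\ref{eqn:core}) to $\langle y'|a|x'\rangle f(Z_u)$, which has weight at most $k+1$. Summing over $x'$ and $y'$ gives
\[
\sum_{x,y}\sigma_b(x)|a_{yx}|^2(v_{y_u}-v_{x_u})\ge\eta\sum_{x,y:\ x_u\ne y_u}\sigma_b(x)|a_{yx}|^2 .
\]
Let $D(x,y)$ count the vertices where $x$ and $y$ differ. Summing over $u$ and over the jumps, and using (\ref{eqn:diag}), we get
\begin{align}
\tr\big(L[\sigma_b](\log\sigma_b+\beta h_b)\big)\ge\eta\sum_\alpha\sum_{x,y}\sigma_b(x)|(a_\alpha)_{yx}|^2D(x,y). \label{eqn:hamming}
\end{align}
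The operator $\beta'h_{b'}-\beta h_b$ is diagonal. For $\delta\le1$, changing one $x_u$ changes its value by at most $\delta(2\|h^\circ\|+10+4\beta)$. Choose $\delta$, independently of $G$, so that this is at most $\eta$. By (\ref{eqn:diag}), replacing $\beta h_b$ by $\beta'h_{b'}$ then changes the left side of (\ref{eqn:hamming}) by at most its right side. So $\sigma_b$ is stable for $\beta'h_{b'}$, and Lemma \ref{lem:fool} completes ii). \qed

\section{The free-fermion ring}\label{sec:fermion}
Here we prove Theorem \ref{thm:fermion}. Constants $c,C>0$ depend only on $\beta$. For momenta $\theta\in\frac{2\pi}n\Z_n$, put $c_\theta^*=n^{-1/2}\sum_xe^{i\theta x}c_x^*$ and $N_\theta=c_\theta^*c_\theta$. Then $h=\sum_\theta\cos\theta\,N_\theta$, and $\rho$ is the quasi-free state with occupation numbers $f(\theta)=(1+e^{\beta\cos\theta})^{-1}$. We write $\langle\cdot\rangle$ for the average over the circle and $\langle\cdot\rangle_n$ for the average over the $n$ momenta.

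The first lemma replaces the separation argument of Proposition \ref{prop:core} by an explicit construction.

\begin{lemma}\label{lem:hermite}
For each $m\ge1$ there is a real continuous function $\xi$ on the circle, with $\|\xi\|_\infty\le C^m(3m)!$, such that every trigonometric polynomial $F$ of degree less than $m$ satisfies
\[
\langle\xi F\rangle=0,\qquad\langle\xi e^{\pm\beta\cos\theta}F\rangle=\pm\langle F\rangle .
\]
\end{lemma}
\begin{proof}
We take $\xi(\theta)=\pi|\sin\theta|\,y(\cos\theta)$, and put $\hat y(z)=\int_{-1}^1y(t)e^{zt}\,dt=\langle\xi e^{z\cos\theta}\rangle$. Since $\xi$ is even, it suffices to treat $F=\cos^j\theta$ with $j<m$. With $I_0(z)=\langle e^{z\cos\theta}\rangle$, the requirements become
\begin{align}
\hat y(z)=O(z^m),\qquad\hat y(\pm\beta+z)=\pm I_0(z)+O(z^m)\qquad(z\to0). \label{eqn:jets}
\end{align}
Let $\phi$ be the probability density on $[-1,1]$ proportional to $(1-t^2)^{3m}$. Put $y=Q(-d/dt)\phi$, where $Q$ is a polynomial of degree less than $3m$. Integration by parts gives $\hat y=Q\hat\phi$.

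For $|\operatorname{Im}z|\le1$ we have $\operatorname{Re}\hat\phi(z)\ge e^{-|\operatorname{Re}z|}\cos1$. Consider the three disjoint closed discs of radius $\min(1,\beta/3)$ about $0$ and $\pm\beta$. Define $U=0$ on the first and $U(z)=\pm I_0(z\mp\beta)/\hat\phi(z)$ on the other two. Then $U$ is analytic on the discs and $|U|\le C$.

Conditions (\ref{eqn:jets}) hold if $Q$ is the Hermite interpolant of $U$ to order $m$ at the three centres. This polynomial is real. With $\omega(z)=(z^3-\beta^2z)^m$, it is given by the integral over the three circles
\[
Q(z)=\frac1{2\pi i}\oint\frac{U(\zeta)}{\omega(\zeta)}\,\frac{\omega(\zeta)-\omega(z)}{\zeta-z}\,d\zeta .
\]
On the circles $|\omega|\ge c^m$, so the coefficients of $Q$ are at most $C^m$. Cauchy's estimate gives $|\phi^{(j)}|\le C^mj!$ on $[-1,1]$. The bound on $\xi$ follows.
\end{proof}

The second lemma reduces arbitrary jumps in a window to linear ones.

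\begin{lemma}\label{lem:fock}
Let $\sigma$ be the quasi-free state with occupation numbers $0<\nu(\theta)<1$, and let $V=\sum_\theta v(\theta)N_\theta$ with $v$ real. Suppose that for every $u(\theta)=\sum_{j=0}^{\ell-1}u_je^{ij\theta}$,
\begin{align}
\langle(1-\nu)v|u|^2\rangle_n\ge0,\qquad\langle-\nu v|u|^2\rangle_n\ge0 . \label{eqn:toeplitz}
\end{align}
Then $\tr(L[\sigma]V)\ge0$ for every $\cP$-Lindbladian $L$.
\end{lemma}
\begin{proof}
Give the operators the inner product $(a,a')=\tr(\sigma a^*a')$. Since $[\sigma,V]=0$, the Hamiltonian part of $L$ contributes nothing, and a jump $a$ contributes $(a,[V,a])$.

Let $\mathcal K$ be the span of all $c_x$ and $c_x^*$, and let $\mathcal K_I$ be the span of those with $x\in I$. Let $V_1$ be the restriction of $[V,\cdot]$ to $\mathcal K$. For $a=\sum_\theta(u(\theta)c_\theta^*+w(\theta)c_\theta)$,
\[
(a,V_1a)=\sum_\theta\big((1-\nu)v|u|^2-\nu v|w|^2\big).
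\]
If $a\in\mathcal K_I$ with $|I|=\ell$, then $u$ and $w$ each involve $\ell$ consecutive frequencies. So (\ref{eqn:toeplitz}) says that the compression of $V_1$ to $\mathcal K_I$ is positive semidefinite.

We now use the Araki--Wyss representation \cite{AW}. It identifies the inner product space of all operators with the fermionic Fock space over $\mathcal K$, with $1$ as the vacuum. Left multiplication by $a\in\mathcal K$ becomes the creation operator of $a$ plus the annihilation operator of $a^*$. The map $[V,\cdot]$ becomes the second quantization of $V_1$.

Since $\mathcal K_I$ is closed under adjoints, $\mathcal A_I$ lies in the Fock space over $\mathcal K_I$. The compression of $[V,\cdot]$ to that space is the second quantization of the compression of $V_1$, and so is positive semidefinite.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:fermion}}
Part i).

Take $m=\ell+2$ in Lemma \ref{lem:hermite}, and let $\kappa=C^m(3m)!\ge1$ be the bound given there. Obtain $\xi_n$ from $\xi$ by subtracting its discrete Fourier components of frequency $|j|<m$. These components tend to zero as $n\to\infty$, by convergence of Riemann sums. So for large $n$ we have $\|\xi_n\|_\infty\le2\kappa$ and, for all $u$ as in Lemma \ref{lem:fock},
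\begin{align}
\big\langle\pm\xi_n(1+e^{\pm\beta\cos\theta})|u|^2\big\rangle_n\ge\tfrac12\langle|u|^2\rangle_n . \label{eqn:margin}
\end{align}
Let $\sigma$ be the quasi-free state with $\nu=f+\epsilon\xi_n$, where $0<\epsilon\le c/\kappa$ keeps $\nu$ bounded away from $0$ and $1$. Its two-point functions equal those of $\rho$ up to distance $\ell+1$. By Wick's theorem, it has the same data as $\rho$.

Let $|\beta'-\beta|\le\delta$. Up to a scalar, $\log\sigma+\beta'h=\sum_\theta v(\theta)N_\theta$, where
\[
v=\log\frac\nu{1-\nu}+\beta'\cos\theta=\frac{\epsilon\xi_n}{f(1-f)}+O(\epsilon^2\kappa^2+\delta).
\]
It follows that
\begin{align*}
(1-\nu)v&=\epsilon\xi_n(1+e^{\beta\cos\theta})+O(\epsilon^2\kappa^2+\delta),\\
-\nu v&=-\epsilon\xi_n(1+e^{-\beta\cos\theta})+O(\epsilon^2\kappa^2+\delta).
\end{align*}
The errors are uniform in $\theta$, with constants depending only on $\beta$. Take $\epsilon$ to be a small constant times $\kappa^{-2}$, and $\delta$ a small constant times $\epsilon$. Then (\ref{eqn:margin}) implies (\ref{eqn:toeplitz}). By Lemmas \ref{lem:fock} and \ref{lem:fool}, $\beta'h\in K(\rho)$. Finally $\delta=\ell^{-(6+o(1))\ell}$, which exceeds $\ell^{-7\ell}$ for large $\ell$.

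Part ii).

Let $\Gamma_\pm(\theta)=(2\pm2\cos\theta)^s$. As $s$ grows, these weights concentrate where $\cos\theta=\pm1$. So we can fix an integer $s=s(\beta)$ such that, for large $n$,
\[
e_\pm:=\sum_\theta\Gamma_\pm(1-f)\cos\theta\qquad\text{satisfies}\qquad\pm e_\pm\ge cn .
\]
Let $L_\pm$ have $g=0$ and one jump $\sum_{j=0}^s\binom sj(\pm1)^jc^*_{x+j}$ for each site $x$. These are $\cP$-Lindbladians when $\ell>s$. By Fourier transformation, $L_\pm$ is also the Lindbladian with jumps $\sqrt{\Gamma_\pm(\theta)}\,c_\theta^*$. In particular $\tr(L_\pm[\rho]h)=e_\pm$.

Let $\sigma$ be any faithful state with the same data as $\rho$, not necessarily quasi-free. Let $q_j$ be its eigenvalues, and put $\nu(\theta)=\tr(\sigma N_\theta)$. By (\ref{eqn:diag}) and the log-sum inequality, a jump $a$ contributes to $\dot S$ the amount
\[
\sum_{i,j}q_j|a_{ij}|^2\log\frac{q_j}{q_i}\ge\tr(\sigma a^*a)\log\frac{\tr(\sigma a^*a)}{\tr(\sigma aa^*)} .
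\]
This is the estimate behind the scalar EEB inequality. For $a=c_\theta^*$, the right side is $\psi(\nu)=(1-\nu)\log\frac{1-\nu}\nu$. The function $\psi$ is convex, and
\[
\psi(f)=\beta(1-f)\cos\theta,\qquad\psi'(f)=-1-\beta\cos\theta-e^{\beta\cos\theta}.
\]
Bounding $\psi$ below by its tangent at $f$ gives
\[
\dot S(\sigma,L_\pm)\ge\beta e_\pm+\sum_\theta\Gamma_\pm\,\psi'(f)\,(\nu-f).
\]
For $j\le\ell+1$, the observable $\sum_\theta\cos^j\theta\,N_\theta$ lies in $\cD$, so $\sum_\theta(\nu-f)\cos^j\theta=0$. Expand $e^{\beta\cos\theta}$ to degree $\ell+1-s$. Only the Taylor remainder contributes to the last sum, and $|\nu-f|\le1$. Hence
\[
B_*(\rho,L_\pm)\ge\beta e_\pm-nC^\ell/\ell! .
\]
If $\beta'h\in K(\rho)$, then (\ref{eqn:K}) gives $(\beta'-\beta)e_\pm\ge-nC^\ell/\ell!$ for both signs. So $|\beta'-\beta|\le C^\ell/(c\,\ell!)$, which is less than $\ell^{-\ell/2}$ for large $\ell$. \qed

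\end{document}
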